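# A Staircase of Sharp Thresholds for Robust Subspace Recovery with Arbitrary Inliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact recovery of a $d$-dimensional subspace of $\mathbb R^D$ from $N$ points, of which $N_1$ lie in the subspace and the rest are spherically symmetric random outliers. The inliers are arbitrary, except that any $d$ of them are linearly independent. When $d$ is proportional to $D$, the known efficient methods for such inliers need $N_1$ of order $dN/D$. We show that order $d$ suffices until $N$ is nearly $D^2$, and we identify the constant. If $N\le D^{1+\theta}$ with $\theta<1/(2m-1)$, a polynomial-time algorithm recovers the subspace once $\sum_{k=1}^m(N_1/D)^k$ exceeds $d/(D-d)$ by a small margin. In particular, $(1+\epsilon)d$ inliers suffice when $N$ is nearly linear in $D$, which is the limit of identifiability. Conversely, if $N\ge D^{1+\theta}$ with $\theta>1/(2m+1)$ and the inequality is reversed, we construct inliers that no polynomial of degree $D^\eta$, for some $\eta>0$, can tell from outliers. The two bounds meet on an infinite staircase. For Gaussian outliers with unknown covariance, a second algorithm needs only $O(d(1+N/D^2))$ inliers.

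## 1. Introduction

Fitting a linear subspace is a basic step in data analysis, and outliers easily ruin it. The standard mathematical test of a robust method is exact recovery. One is given $N_1$ inliers in a $d$-dimensional subspace $L^*\subset\mathbb R^D$ and $N_0=N-N_1$ outliers outside it, and must output $L^*$. A method is judged by how few inliers it needs.

Zhang and Lerman (2014) compared methods in this way under the needle-haystack model, whose outliers are spherical Gaussians. Their convex estimator, a robust inverse covariance, needs a ratio $N_1/N_0$ of order $d/\sqrt{D(D-d)}$. They asked whether a convex algorithm can do better. They also singled out inliers that do not permeate $L^*$ as a basic obstacle. A more general question lies behind both points: among random outliers, how many inliers does efficient recovery require if nothing is assumed about how the inliers are spread?

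At least $d+1$ are needed, while the rate above asks for about $dN/D$. We show that the answer is close to the first number and is governed by a moment problem for the Marchenko–Pastur law.

### 1.1 Previous Work

The convex relaxation REAPER (Lerman et al., 2015) has a rate of the same order as that of Zhang and Lerman (2014). For data in general position, Hardt and Moitra (2013) recover $L^*$ when
$$N_1/N_0>d/(D-d),\tag{1}$$
and they show that improving on this in the worst case is small set expansion hard. Tyler's M-estimator also succeeds under (1) (Zhang, 2016), and even at equality (Lerman and Zhang, 2026).

Guarantees below (1) have used larger samples or well-spread inliers. Bhaskara et al. (2019) handle an inlier fraction of about $(d/D)^k$ for randomly perturbed data, using $\Omega(D^k)$ points. Maunu et al. (2019) handle any fixed fraction of Gaussian inliers when $N$ is a large polynomial in $D$. Soltanolkotabi and Candès (2012), Heckel and Bölcskei (2015) and Rahmani and Atia (2017) tolerate many spherical outliers when the inliers are well spread and $d/D$ is small. List-decodable methods allow adversarial outliers but restrict the inlier distribution (Bakshi and Kothari, 2021). For arbitrary inliers, $d$ proportional to $D$ and $N\ll D^2$, we know of no earlier efficient method that handles a vanishing inlier fraction.

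Our proofs borrow several ideas. Stopping at a linear dependency comes from Hardt and Moitra (2013). The leave-one-out resolvent computation follows Silverstein and Bai (1995). The lower bound uses the low-degree estimation framework of Schramm and Wein (2022) and the dual certificates of Sohn and Wein (2025). Moment matching by quadrature was used for hardness by Diakonikolas et al. (2017), and cumulants of invariant ensembles by Kunisky et al. (2024). Our second algorithm is related to fourth-moment filtering (Diakonikolas et al., 2016).

### 1.2 This Work

For an integer $m\ge1$ put
$$\tau_m(c)=\frac1{1+c+\dots+c^m},$$
and for $0<\delta<1$ let $c_m(\delta)$ solve $\tau_m(c)=1-\delta$. Our threshold is $N_1=c_m(d/D)\,D$. Equivalently, (1) is replaced by
$$\frac{N_1}{D}+\Big(\frac{N_1}{D}\Big)^2+\dots+\Big(\frac{N_1}{D}\Big)^m>\frac d{D-d}.\tag{2}$$
The number of outliers enters only through the admissible value of $m$.

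We start from the least squares form of the estimator of Zhang and Lerman (2014), with their Frobenius penalty. Let $S=\sum_iu_iu_i^T$. If $S+\lambda I\succ0$, then $\sum_i\|Qu_i\|^2+\lambda\|Q\|_F^2$ is convex, and its minimizer over symmetric $Q$ of unit trace is proportional to $(S+\lambda I)^{-1}$. We allow $\lambda$ to be negative, so that it cancels the mean contribution of the outliers. We use the result to find a single inlier, project that inlier out, and repeat.

**Algorithm 1 (Shifted Leverage Peeling).** The input is the data $x_1,\dots,x_N$ and the numbers $N_0$, $m$, $\omega$. Start with $T=\emptyset$, write $x_T=\{x_i:i\in T\}$, and repeat while $|T|<D$:

1. If some $x_i$ with $i\notin T$ lies in $\mathrm{Sp}(x_T)$, return the span of the points that occur in its expansion.
2. Put $p=D-|T|$. For $i\notin T$, project $x_i$ onto $\mathrm{Sp}(x_T)^\perp\cong\mathbb R^p$ and normalize it to a unit vector $u_i$. Put $S=\sum_{i\notin T} u_iu_i^T$.
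3. For $l=1,\dots,2m$ compute
$$R_l=\Big(S+\big(l\omega-\tfrac{N_0}p\big)I\Big)^{-1},\qquad g_l=\frac{\operatorname{tr}R_l}p,\qquad s_{li}=u_i^TR_lu_i-\frac{g_l}{1+g_l}.$$
4. Put $e_i=\sum_ls_{li}^2$. Among the $D$ indices with the largest $e_i$ (all indices, if there are fewer), draw one with probability proportional to $e_i$ and add it to $T$.

Our contributions are the following.

1. Algorithm 1 recovers $L^*$ above the threshold (2), with no permeance condition.
2. For nearly linear sample sizes, the limit of identifiability is attained in polynomial time up to a factor $1+\epsilon$.
3. On every step of the staircase, a lower bound for low-degree polynomials matches (2), including the constant.
4. For asymmetric Gaussian outliers, we improve the rate (1) by a factor of order $\min(N/D,D)$.

### 1.3 Structure of This Paper

In §2 we state the results, and in §3 we explain where the threshold comes from. Section 4 contains the proofs, and §5 lists what remains open.

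## 2. Exact Subspace Recovery and Its Limits

### 2.1 Problem Formulation

The inliers are fixed points of $L^*$, any $d$ of which are linearly independent. They may be clustered, or arbitrarily close to a smaller subspace. Except in §2.4, the directions of the outliers are independent and uniform on the sphere. Running times count operations on real numbers.

Almost surely no outlier lies in the span of $D-1$ other points. Hence every minimal dependent set of at most $D$ points consists of $d+1$ inliers and spans $L^*$. Algorithm 1 may fail, but it therefore never returns a wrong subspace. It does not use $d$, and if $N_0$ is unknown one can try all values. One run costs $O(mND^3)$ operations.

No method can work with $N_1\le d$, since $d$ points drawn exactly like outliers also span a $d$-dimensional subspace.

### 2.2 Exact Recovery with Spherically Symmetric Outliers

**Theorem 1.** Fix $m\ge1$ and $0<\theta<1/(2m-1)$. Put $\kappa=(1-(2m-1)\theta)/(4m)$ and $\omega=D^{\theta/2+\kappa}$. There is $\eta>0$ such that the following holds for all large $D$. If $N\le D^{1+\theta}$ and
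$$\tau_m(N_1/D)\le\frac{D-d}D-D^{-\eta},\tag{3}$$
then for every set of inliers Algorithm 1 returns $L^*$ with probability at least $1-e^{-\sqrt D}$.

**Corollary 2.** Fix $\epsilon>0$ and let $1\le d\le(1-\epsilon)D$.

(a) For $m,\theta,N$ as in Theorem 1, if $N_1\ge(1+\epsilon)c_m(d/D)D$, then $L^*$ can be recovered in polynomial time with probability $1-o(1)$.

(b) There is $\theta(\epsilon)>0$ such that the same conclusion holds whenever $N\le D^{1+\theta(\epsilon)}$ and $N_1\ge(1+\epsilon)d$.

### 2.3 A Matching Lower Bound

Let $d=\lfloor\delta D\rfloor$, $n=\lfloor cD\rfloor$ and $N=nM$, where $M\ge D^\theta$. We hide the rows of a random $n\times D$ matrix $Y$ as follows. Start from independent standard Gaussian vectors $z_{bj}$, arranged in blocks $b=1,\dots,n$ of size $M$. Independently for each block, with probability $1-1/\log D$, replace one uniformly chosen vector by the $b$th row of $Y$. Call the resulting points $x_{bj}$. With high probability there are $(c+o(1))D$ inliers.

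**Theorem 3.** Fix $m\ge1$, $\theta>1/(2m+1)$, $0<\delta<1$ and $\delta<c<c_m(\delta)$. There is $\eta>0$ such that for all large $D$ there is a random matrix $Y$ with the following properties. Almost surely $Y$ has rank $d$ and any $d$ of its rows are linearly independent. Every polynomial $f$ of the data of degree at most $D^\eta$ satisfies
$$\big|\mathbb E[f\mid x_{11}\text{ is an inlier}]-\mathbb Ef\big|\le D^{-\eta}\sqrt{\operatorname{Var}f}.$$

By symmetry the same holds for every point. The subspace is identifiable here, yet low-degree polynomials estimate the label of a point essentially no better than a constant does.

Such a bound is the usual evidence for average-case hardness. It does not rule out all efficient algorithms, and the heuristic has counterexamples (Mao, 2026). One of them concerns subspace recovery with bounded $d$ and outliers of widely varying lengths (Jia and Vijayaraghavan, 2026).

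Table 1 shows the resulting staircase. For $d=D/2$, condition (1) requires $N/2$ inliers, while Theorem 1 requires at most $(1+o(1))D$.

| $\log N/\log D$ | $(\frac43,2)$ | $(\frac65,\frac43)$ | $(\frac87,\frac65)$ | $(\frac{10}9,\frac87)$ | $\to1$ |
|---|---|---|---|---|---|
| $m$ | 1 | 2 | 3 | 4 | $\to\infty$ |
| $d=D/2$ | 2 | 1.24 | 1.09 | 1.04 | $\to1$ |
| $d=0.9D$ | 10 | 2.82 | 1.85 | 1.50 | $\to1$ |

*Table 1: The value of $N_1/d$ at which Theorems 1 and 3 meet.*

### 2.4 The Case of Asymmetric Outliers

Now let the outliers be independent $N(0,\Sigma)$ vectors, where $\Sigma\succ0$ is unknown.

**Algorithm 2.** Start with $T=\emptyset$. As soon as $x_T$ is linearly dependent, return the span of the points in the dependency. Fail if $|T|$ reaches $D$ without one.

1. While some $i\notin T$ has $x_i^TS^{-1}x_i>8D/N$, where $S=\sum_{j\notin T}x_jx_j^T$, add it to $T$.
2. Freeze $S$ and put $u_i=S^{-1/2}x_i/\|S^{-1/2}x_i\|$.
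3. Repeat the following. By an eigenvector computation, maximize $\sum_{i\notin T}(u_i^TEu_i)^2$ over symmetric $E$ with $\operatorname{tr}E=0$ and $\|E\|_F=1$. Add to $T$ an index drawn with probability proportional to $(u_i^TEu_i)^2$.

**Theorem 4.** For every $\epsilon>0$ there is a constant $C_0$ with the following property. If $d\le(1-\epsilon)D$, $C_0D\le N\le e^{D/C_0}$ and
$$C_0\,d\,(1+N/D^2)\le N_1\le N/C_0,$$
then for every $\Sigma$ and every set of inliers Algorithm 2 returns $L^*$ with probability at least $1-C_0/D$.

For $N\le D^2$ this number of inliers is optimal up to the constant. For larger $N$ the required fraction is of order $d/D^2$. When $d\le D/C_0$, the excluded cases $N<C_0D$ and $N_1>N/C_0$ already satisfy (1).

## 3. Understanding the Threshold

### 3.1 A Moment Problem

Let $\nu_c$ be the Marchenko–Pastur law with mean and variance $c$. It is the limiting spectrum of $\sum u_iu_i^T$ for $cD$ random unit vectors in $\mathbb R^D$. Its support lies in $[0,(1+\sqrt c)^2]$, and for $w>0$ the transform $G_c(w)=\int(t+w)^{-1}d\nu_c(t)$ satisfies
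$$1-wG_c(w)-\frac{cG_c(w)}{1+G_c(w)}=0.\tag{4}$$
Its monic orthogonal polynomials are
$$P_0=1,\qquad P_1=t-c,\qquad P_{k+1}=(t-c-1)P_k-cP_{k-1}.$$
They satisfy $\int P_k^2\,d\nu_c=c^k$ and $P_k(0)=(-c)^k$. By the Cauchy–Schwarz inequality,
$$\min\Big\{\int P^2d\nu_c:\ \deg P\le m,\ P(0)=1\Big\}=\tau_m(c),\tag{5}$$
and the minimizer is $P_*=\tau_m(c)\sum_{k\le m}(-1)^kP_k$.

A law that shares $2m$ moments with $\nu_c$ therefore has mass at most $\tau_m(c)$ at zero. The spectrum of the inliers has mass $(D-d)/D$ there. So (2) says that the inliers cannot imitate the first $2m$ spectral moments of equally many outliers.

### 3.2 Which Moments Are Visible

This subsection is only motivation. The shift in Algorithm 1 must exceed the spectral fluctuation of the outliers, so $\omega$ is slightly larger than $\sqrt{N/D}=D^{\theta/2}$. The score $s_{li}$ of an outlier is then of order $1/(\omega\sqrt D)$. If the spectrum of the inliers first deviates from $\nu_c$ in its $k$th moment, their average score is of order $\omega^{-k}$. This moment is thus visible when $(k-1)\theta<1$.

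For $1/(2m+1)<\theta<1/(2m-1)$, moment $2m$ is visible and moment $2m+2$ is not. The odd moment between them is useless, because a tiny mass far from zero can match it.

## 4. Proofs of Theorems

### 4.1 Proof of Theorem 1

We first turn §3.1 into a statement about resolvents. It needs no bound on the support, which is what allows arbitrarily clustered inliers.

**Lemma 5.** Let $0<\gamma<1\le\omega$ and $\gamma\le c\le\omega^2$, and let $|\omega_l-l\omega|\le\omega/4$ for $l=1,\dots,2m$. Let $\mu$ be a probability measure on $[0,\infty)$ with $\mu(\{0\})\ge\tau_m(c)+\gamma/2$. Put
$$G(w)=\int\frac{d\mu(t)}{t+w},\qquad h(w)=1-wG(w)-\frac{cG(w)}{1+G(w)},\qquad b^2=\int\Big(\frac{\omega t}{t+\omega}\Big)^2d\mu(t).$$
Then $b+c\le C\gamma^{-2m-1}\omega^{2m}\max_l|h(\omega_l)|$, where $C$ depends only on $m$.

*Proof.* Let $H=\max_l|h(\omega_l)|$. The function $x\mapsto1-wx-cx/(1+x)$ has slope at most $-w$ on $[0,\infty)$. So (4) gives
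$$|G(\omega_l)-G_c(\omega_l)|\le H/\omega_l.\tag{6}$$
Consider the partial fraction expansion
$$\phi(t)=\frac{P_*(t)^2}{\prod_{l=1}^{2m}(1+t/\omega_l)}=\beta_0+\sum_l\frac{\beta_l}{t+\omega_l},\qquad\beta_l=\frac{\omega_lP_*(-\omega_l)^2}{\prod_{j\ne l}(1-\omega_l/\omega_j)}.$$
The recurrence gives $|P_k(-\omega_l)|\le C(\omega+c)^k$, and $\tau_m(c)\le c^{-m}$. Hence $|\beta_l|\le C\omega(1+\omega/c)^{2m}$. On $[0,\infty)$ we have $0\le\phi\le P_*^2$ and $\phi(0)=1$. By (5) and (6),
$$\gamma/2\le\int\phi\,d(\mu-\nu_c)\le C(1+\omega/c)^{2m}H\le C\gamma^{1-2m}\omega^{2m}H/c.$$
Thus $c\le C\gamma^{-2m}\omega^{2m}H$. This proves the lemma if $b\le2(c+1)$, since $2(c+1)\le4c/\gamma$.

If $b>2(c+1)$, use instead $\phi(t)=t^2/((1+t/\omega_1)(1+t/\omega_2))$. Its two residues are $O(\omega^3)$. Also $\int\phi\,d\mu\ge3b^2/4$ and $\int\phi\,d\nu_c\le c^2+c\le b^2/4$. Now (6) gives $b\le b^2/2\le C\omega^2H$. ∎

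For the rest of §4.1 put $\gamma=D^{-\eta}$. We write $x\lesssim y$ if $x\le(\gamma^{-1}\log D)^Cy$, with $C$ depending only on $m$. We choose $\eta\le1/2$ so small that each of the finitely many such factors below is at most $D^{\kappa/2}$. For $\gamma D/2\le p\le D$, the choice of $\omega$ gives
$$N/p\lesssim D^{-2\kappa}\omega^2,\qquad\omega^{4m-2}=D^{1-2\kappa}.\tag{7}$$

The next proposition analyzes one round. Its failure probability is small enough for a union bound over all sets $T$, which takes care of the adaptivity of the algorithm.

**Proposition 6.** Let $\gamma D/2\le p\le D$, $\gamma D\le n_1\le N$ and $N_0-p\le n_0\le N_0$. Take $n_1$ fixed unit vectors in $\mathbb R^p$ (inliers) whose matrix $A=\sum u_iu_i^T$ satisfies
$$\dim\ker A\ge(\tau_m(n_1/p)+\gamma/2)\,p.$$
Add $n_0$ independent uniform unit vectors (outliers). Outside an event of probability $e^{-5D\log D}$, steps 3 and 4 are well defined and draw an outlier with probability at most $D^{-\kappa}$.

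*Proof.* Let $X$ be the matrix whose rows are the outliers, let $X_J$ be its submatrix of rows in $J$, and put $S_0=X^TX$.

**Step 1: a good event.** For $k$ independent uniform unit vectors, with probability at least $1-2e^{-t}$,
$$\Big\|\sum u_ju_j^T-\frac kpI\Big\|\le\frac Cp\Big(\sqrt{k(p+t)}+p+t\Big)$$
(Vershynin, 2012, Theorem 5.39). Take $t=11D\log D$. There are at most $e^{2D\log D}$ sets $J$ with $|J|\le D$. By (7) we obtain an event $\mathcal G$, of probability at least $1-e^{-8D\log D}$, on which
$$\|S_0-(N_0/p)I\|\le\omega/8,\qquad\|X\|\le\omega,\qquad\|X_J\|\lesssim1\quad\text{for all }|J|\le D.$$
Write $\mathbb E_{\mathcal G}$ for expectation conditioned on $\mathcal G$.

An $L$-Lipschitz function on a product of unit spheres of $\mathbb R^p$ deviates from its mean by $Lt$ with probability at most $2e^{-pt^2/C}$ (Ledoux, 2001). A function $f$ that is $L$-Lipschitz on $\mathcal G$ in the Frobenius norm extends to such a function. Therefore
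$$\mathbb E_{\mathcal G}(f-\mathbb E_{\mathcal G}f)^2\lesssim L^2/p,\qquad|f-\mathbb E_{\mathcal G}f|\lesssim L,\tag{8}$$
where the second bound holds on $\mathcal G$ outside an event of probability $e^{-10D\log D}$.

**Step 2: Lipschitz bounds.** Fix $l$ and drop it from $R_l$, $g_l$ and $s_{li}$. On $\mathcal G$ we have $0\prec R\preceq(2/\omega)I$. For $X,X'\in\mathcal G$,
$$R-R'=R(S_0'-S_0)R',\qquad\|S_0-S_0'\|_F\le2\omega\|X-X'\|_F,$$
so $\|R-R'\|_F\le8\|X-X'\|_F/\omega$.

Let $W=(A+\omega I)^{-1}$, and for $B\in\{I,A\}$ let $\Phi_B=\|BW\|_F$. Since $\|R^{-1}-W^{-1}\|\le2m\omega$, we can write $R=WK=K^TW$ with $\|K\|\le C$. Hence $\|R'BR\|_F\le C\|WBW\|_F\le C\Phi_B/\omega$. It follows that
$$\operatorname{tr}(BR)\text{ is }C\Phi_B\text{-Lipschitz on }\mathcal G.\tag{9}$$

Next let $J$ be a set of at most $D$ outliers. For $j\in J$,
$$|s_j-s_j'|\le(4/\omega)\|u_j-u_j'\|+\|(R-R')u_j'\|+\|R-R'\|_F/\sqrt p.$$
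Square, sum over $J$, and use $\|X'_J\|\lesssim1$. This shows that the vector $s_J=(s_j)_{j\in J}$ has Lipschitz constant $\lesssim1/\omega$ on $\mathcal G$.

**Step 3: the outliers.** Let $R^{(j)}$ be $R$ with the outlier $u_j$ removed from $S$. The event
$$\mathcal G_j=\{\|S_0-u_ju_j^T-(N_0/p)I\|\le\omega/4\}$$
contains $\mathcal G$ and is independent of $u_j$. On it, $0\prec R^{(j)}\preceq(2/\omega)I$. Put $\zeta_j=u_j^TR^{(j)}u_j$. The Sherman–Morrison formula gives
$$u_j^TR=\frac{u_j^TR^{(j)}}{1+\zeta_j},\qquad\|R^{(j)}-R\|_F\le\frac4{\omega^2}.\tag{10}$$
For a fixed matrix $F$, the form $u_j^TFu_j$ has mean $\operatorname{tr}F/p$ and variance at most $2\|F\|_F^2/p^2$. Put $\bar g=\mathbb E_{\mathcal G}g$. Combining this variance bound with (8)–(10) and $\Phi_I\le\sqrt p/\omega$ gives
$$\mathbb E_{\mathcal G}(\zeta_j-g)^2+\mathbb E_{\mathcal G}(\zeta_j-\bar g)^2\lesssim\frac1{\omega^2p}.\tag{11}$$
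By (10), $s_j=\zeta_j/(1+\zeta_j)-g/(1+g)$, so $|s_j|\le|\zeta_j-g|$. Thus $\mathbb E_{\mathcal G}\|s_J\|\lesssim1/\omega$. Applying (8) to $\|s_J\|$ for every $J$ and $l$, we get
$$\sum_{j\in J}e_j\lesssim\omega^{-2}\quad\text{for every set }J\text{ of at most }D\text{ outliers}.\tag{12}$$

**Step 4: the inliers.** Define the deterministic number
$$\omega_l=l\omega-\frac{N_0}p+\frac{n_0}{p(1+\bar g)}.$$
By (7), $|\omega_l-l\omega|\le1+2N/(p\omega)\le\omega/4$. For $B\in\{I,A\}$ put $F=B(A+\omega_lI)^{-1}$ and $\xi_j=u_j^TR^{(j)}Fu_j$. Then $\|F\|_F\le2\Phi_B$. The resolvent identity and (10) give
$$\operatorname{tr}F-\operatorname{tr}(BR)=\sum_{j=1}^{n_0}\Big[\frac{\xi_j}{1+\zeta_j}-\frac{\operatorname{tr}(RF)}{p(1+\bar g)}\Big].$$
Split the $j$th summand as
$$\xi_j\Big(\frac1{1+\zeta_j}-\frac1{1+\bar g}\Big)+\frac{\xi_j-\operatorname{tr}(R^{(j)}F)/p}{1+\bar g}+\frac{\operatorname{tr}((R^{(j)}-R)F)}{p(1+\bar g)}.$$
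Under $\mathbb E_{\mathcal G}$, the mean of each term has absolute value $\lesssim\Phi_B/(\omega^2p)$:

- For the first term, use Cauchy–Schwarz, (11) and $\mathbb E_{\mathcal G}\xi_j^2\lesssim\Phi_B^2/(\omega^2p)$.
- The second term has mean zero on $\mathcal G_j$ and is bounded there by $C\Phi_B$. Its mean on $\mathcal G$ is therefore at most $C\Phi_B\mathbb P(\mathcal G^c)$.
- For the third term, use (10).

Since $n_0\le\omega^2p$, summing over $j$ and applying (8) and (9) yields $|\operatorname{tr}(BR)-\operatorname{tr}F|\lesssim\Phi_B$.

Let $\mu$ be the spectral distribution of $A$, put $c=n_1/p$, and use the notation of Lemma 5. The scores of the inliers sum to $\operatorname{tr}(AR)-n_1g/(1+g)$. Therefore
$$\Big|\sum_{\text{inliers}}s_{li}-p\,h(\omega_l)\Big|\lesssim\Phi_A+c\,\Phi_I\le\frac{\sqrt p\,(b+c)}\omega.$$
By Lemma 5, some $l$ has $p|h(\omega_l)|\gtrsim p(b+c)\omega^{-2m}$. By (7), the ratio of the error to this term is $\lesssim D^{-\kappa}$. For this $l$, the average of $s_{li}$ over the inliers thus has absolute value $\gtrsim\omega^{-2m}$. So the average of $e_i$ over the inliers is $\gtrsim\omega^{-4m}$.

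As $n_1\ge\gamma D$, the $D$ largest values of $e_i$ have total $\gtrsim D\omega^{-4m}$. By (12), the outliers' share of that total is $\lesssim\omega^{4m-2}/D=D^{-2\kappa}$. It is therefore at most $D^{-\kappa}$. ∎

We now prove the theorem. Since $\tau_m(c)\ge\max(1-c,0)$, condition (3) gives $N_1\ge d+\gamma D$ and $D-d\ge\gamma D$.

We first check that projecting out an inlier preserves (3). Let
$$\Gamma(p,n)=p\,\tau_m(n/p)=p^{m+1}/H_m,\qquad H_m=\sum_{k=0}^mp^kn^{m-k}.$$
The function $\Gamma$ increases in $p$. Moreover $(\partial_p+\partial_n)H_m=(m+1)H_{m-1}$ and $H_m\ge pH_{m-1}$. Hence $(\partial_p+\partial_n)\log\Gamma\ge0$.

Call an index set $T$ *admissible* if it has $t_1<d$ inliers and $t_0\le\gamma D/2$ outliers. Fix such a set and condition on $x_T$. After step 2, the remaining outliers are independent and uniform in dimension $p=D-t_1-t_0\ge\gamma D/2$. There are $n_1=N_1-t_1\ge\gamma D$ remaining inliers. Their projections are almost surely nonzero and span at most $d-t_1$ dimensions. By (3) and the monotonicity of $\Gamma$,
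$$\dim\ker A\ge D-d-t_0\ge\Gamma(D,N_1)+\gamma D/2\ge\Gamma(p,n_1)+\gamma p/2.$$
So Proposition 6 applies. Outside an event of probability $e^{-3D\log D}$, its conclusion holds for all admissible $T$ at once.

If the algorithm draws its $d$th inlier from an admissible state, step 1 then returns $L^*$. It can thus fail only by drawing $k=\lfloor\gamma D/2\rfloor+1$ outliers from admissible states. This has probability at most
$$\binom Dk D^{-\kappa k}\le(2eD^{-\kappa}/\gamma)^k\le e^{-2\sqrt D}.\qquad∎$$

### 4.2 Proof of Corollary 2

(a) Put $\delta=d/D$ and $c=c_m(\delta)\ge\delta$. We have $-\tau_m'\ge\tau_m^2$ and $\tau_m((1+\epsilon)c)\ge\epsilon(1+\epsilon)^{-m}$. Hence $1-\delta-\tau_m(N_1/D)\ge\epsilon^3(1+\epsilon)^{-2m}\delta$. This gives (3) when $d\ge D/\log^2D$.

For smaller $d$, replace steps 3 and 4 by a simpler rule: select a point from the pair with the largest $|u_i^Tu_j|$, breaking ties by index. Run on the inliers alone, this rule produces a deterministic sequence of sets $T$. After $t<d$ rounds there are $N_1-t$ unit vectors in dimension $d-t$. Their Gram matrix has squared Frobenius norm at least $(N_1-t)^2/(d-t)$. So some pair has
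$$(u_i^Tu_j)^2\ge\frac1{d-t}-\frac1{N_1-t}\ge\frac1d-\frac1{N_1}\ge\frac\epsilon{1+\epsilon}\cdot\frac{\log^2D}D.$$
Along this sequence, with probability $1-o(1)$, every pair involving an outlier has $(u_i^Tu_j)^2\le C\log D/D$. The run on the full data is then the same, and it returns $L^*$.

(b) If $m+1\ge1/\epsilon$, then $c\le1$, and $\delta=c(1-c^m\tau_m(c))\ge cm/(m+1)$. Apply (a) with $\epsilon/2$ in place of $\epsilon$, a large $m$, and $\theta=1/(2m)$. ∎

### 4.3 Proof of Theorem 3

We may assume $\theta<1$. Constants may depend on $m,c,\delta,\theta$. We write $\operatorname{cum}$ for a joint cumulant.

#### 4.3.1 Construction of the Inliers

Let $K>(1+\sqrt c)^2$. We use two classical quadrature rules for $\nu_c$, both with positive weights and exact up to degree $2m+1$ (Gautschi, 2004). The Gauss rule has $m+1$ nodes in $(0,K)$. The Gauss–Lobatto rule has nodes at $0$, at $K$ and at $m$ points between them.

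Let $P$ have degree $m$, vanish at these $m$ points and satisfy $P(0)=1$. By (5), the Lobatto weight at zero is
$$\int(1-t/K)P(t)^2\,d\nu_c\ge\big(1-(1+\sqrt c)^2/K\big)\tau_m(c).$$
Since $c<c_m(\delta)$, this exceeds $1-\delta$ for large $K$. A convex combination of the two rules then has mass exactly $1-\delta$ at zero.

Round its weights to multiples of $1/D$. We obtain a rectangular diagonal $n\times D$ matrix $\Lambda_*$ of rank $d$, with $\|\Lambda_*\|^2\le K$, such that
$$y_j(\Lambda_*):=\frac1D\operatorname{tr}(\Lambda_*^T\Lambda_*)^j=\int t^jd\nu_c+O(1/D),\qquad1\le j\le2m+1.\tag{13}$$
Let $Y=\sqrt D\,U\Lambda_*V^T$, with independent Haar matrices $U\in O(n)$ and $V\in O(D)$. It has rank $d$, and almost surely any $d$ of its rows are linearly independent.

#### 4.3.2 Cumulants of the Entries

For fixed $q$, decay as in part (a) below is familiar from Weingarten calculus (Collins and Śniady, 2006). We need it for growing $q$.

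**Lemma 7.** (a) Let $\|\Lambda\|^2\le K$ and $2\le q\le\sqrt D$. Any joint cumulant of $q$ entries of $\sqrt D\,U\Lambda V^T$, with repetitions allowed, has absolute value at most $q^{Cq}D^{1-q/2}$.

(b) For $q\le4m+2$, a joint cumulant of $q$ entries of $Y$ differs by $O(D^{-q/2})$ from the same cumulant for a standard Gaussian matrix.

*Proof.* (a) We use the tree formula of Brydges and Kennedy (1987); see also Abdesselam and Rivasseau (1995). Let $f_1,\dots,f_q$ be functions of a vector $N(0,\Omega)$, with bounded derivatives up to order $q$. The formula states that $\operatorname{cum}(f_1,\dots,f_q)$ is a sum over the $q^{q-2}$ trees on $\{1,\dots,q\}$. The term of a tree is an average, over suitably correlated Gaussian arguments $g_1,\dots,g_q$, of
$$\prod_{\text{edges }ij}\langle\nabla_i,\Omega\nabla_j\rangle\ \prod_if_i(g_i).$$
Contracting leaves one at a time bounds this by $\|\Omega\|^{q-1}\prod_i\sup\|\nabla^{\deg i}f_i\|$. Here derivatives carry their norms as multilinear forms.

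Our $q$ entries involve at most $q$ rows of $U$ and $q$ rows of $V$. These rows are distributed as the polar factors of independent Gaussian matrices $G$ and $G'$, of sizes $q\times n$ and $q\times D$ and with entry variances $1/n$ and $1/D$. With probability $1-e^{-D/C}$ all their singular values lie in $[1/2,3/2]$.

We replace the polar factor by a smooth function. Let $\chi$ be the indicator of $[1/4,7/4]$ convolved with $q+2$ uniform densities on $[-a,a]$, where $a=1/(4q+8)$. Put $\psi(x)=\chi(x)-\chi(-x)$. Then $|\psi|\le1$, $\psi=1$ on $[1/2,3/2]$, and $|\hat\psi(s)|\le C\min(1,|as|^{-q-2})$. Hence
$$\int|\hat\psi(s)||s|^j\,ds\le(Cq)^{j+1},\qquad0\le j\le q.$$
Let $\psi(G)$ be obtained by applying $\psi$ to the singular values of $G$. It is a block of $\psi(H)$, where $H=\left(\begin{smallmatrix}0&G\\G^T&0\end{smallmatrix}\right)$. By Duhamel's formula, the $j$th derivative of $H\mapsto e^{isH}$ has norm at most $|s|^j$, with operator norms on matrices. By Fourier inversion and the product rule, the $j$th derivative of any entry of $\psi(G)\Lambda\psi(G')^T$ has norm at most $q^{Cj}$ for $1\le j\le q$.

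The tree formula, with $\|\Omega\|\le C/D$, bounds the cumulant of $q$ such entries by $q^{Cq}D^{1-q}$. All the entries are bounded, so passing to the true polar factors changes the cumulant by at most $q^{Cq}e^{-D/C}$. This is smaller, since $q\le\sqrt D$. Multiplying by $D^{q/2}$ proves (a).

(b) Put $k=2m+1$. Consider a subfamily $\mathcal S$ of the chosen entries. Its cumulant, for the matrix $\sqrt D\,U\Lambda V^T$, is a polynomial in $\Lambda$ of degree at most $2k$ that is invariant under $O(n)\times O(D)$. It therefore equals $D^{1-|\mathcal S|/2}Q_{\mathcal S}(y)$, where $y=(y_1(\Lambda),\dots,y_k(\Lambda))$ and $Q_{\mathcal S}$ is a polynomial of degree at most $k$.

By (a), $Q_{\mathcal S}$ is bounded uniformly in $D$ on the values $y$ attained with $\|\Lambda\|^2\le K$. For large $D$ these values contain a fixed ball. To see this, vary $k$ distinct eigenvalues, each of multiplicity $\lfloor\min(n,D)/k\rfloor$; the Jacobian is a Vandermonde determinant. Thus the coefficients of $Q_{\mathcal S}$ are bounded uniformly in $D$.

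A standard Gaussian matrix also has the form $\sqrt D\,U\Lambda V^T$, with an independent random $\Lambda$. Its $y_j$ equal $\int t^jd\nu_c+O(1/D)$ in every fixed $L^r$ norm (Jonsson, 1982). By (13), $Q_{\mathcal S}(y)=Q_{\mathcal S}(y(\Lambda_*))+O(1/D)$ in the same sense. The law of total cumulance (Brillinger, 1969) writes the Gaussian cumulant as
$$\sum_{\mathcal P}D^{|\mathcal P|-q/2}\operatorname{cum}\big(Q_{\mathcal S}(y):\mathcal S\in\mathcal P\big),$$
where $\mathcal P$ ranges over partitions of the $q$ entries. The term with one part is the cumulant for $Y$ plus $O(D^{-q/2})$. Cumulants of order at least two are unchanged by adding constants. Every other term is therefore $O(D^{|\mathcal P|-q/2}D^{-|\mathcal P|})=O(D^{-q/2})$. ∎

#### 4.3.3 A Dual Certificate

Let $\ell=D^\eta$, let $\sigma$ indicate that $x_{11}$ is an inlier, and put $\rho=\mathbb E\sigma\le1/M$. Let $h_\alpha$ be the orthonormal Hermite polynomials in all $ND$ coordinates, and let $B(\alpha)$ be the set of blocks on which $\alpha$ is nonzero.

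Call $\alpha$ *simple* if it involves only one point in each block of $B(\alpha)$. For simple $\alpha$, let $\alpha_b\in\mathbb N^D$ be its multi-index on that point of block $b$. With $Y_b$ the $b$th row of $Y$, put
$$\mathcal K(\alpha)=\operatorname{cum}\big(h_{\alpha_b}(Y_b):b\in B(\alpha)\big).$$
A nonconstant Hermite polynomial of an outlier has mean zero. So $\mathbb Eh_\alpha(x)=0$ unless $\alpha$ is simple, and in that case
$$\mathbb Eh_\alpha(x)=\rho^{|B(\alpha)|}\,\mathbb E\prod_{b\in B(\alpha)}h_{\alpha_b}(Y_b).$$

Define the variables
$$v_\alpha=h_\alpha(z)\prod_{b\in B(\alpha)}\big(\mathbf 1\{\text{block }b\text{ has no inlier}\}\log D\big).$$
They are orthogonal, and $\mathbb Ev_\alpha^2=(\log D)^{|B(\alpha)|}$. Moreover, $\mathbb E[h_\beta(x)v_\alpha]=\mathbb Eh_{\beta-\alpha}(x)$ if $\alpha$ is the restriction of $\beta$ to a set of blocks, and this expectation is zero otherwise.

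Let $\iota(\alpha)$ indicate that $\alpha$ involves the point $x_{11}$. Put $w_0=\rho$, put
$$w_\alpha=(\iota(\alpha)-\rho)\,\rho^{|B(\alpha)|}\,\mathcal K(\alpha)\quad\text{if }\alpha\text{ is simple and }1\in B(\alpha),$$
and put $w_\alpha=0$ otherwise. We claim that for every $\beta$,
$$\mathbb E[\sigma h_\beta(x)]=\sum_\alpha w_\alpha\,\mathbb E[h_\beta(x)v_\alpha].\tag{14}$$
If $\beta$ is not simple, both sides vanish. If $1\notin B(\beta)$, both equal $\rho\,\mathbb Eh_\beta(x)$. In the remaining case the left side is $\iota(\beta)\mathbb Eh_\beta(x)$. Group the moment-cumulant formula by the part that contains block 1. This shows that the right side is $\rho\,\mathbb Eh_\beta(x)+(\iota(\beta)-\rho)\mathbb Eh_\beta(x)$, which proves (14).

Let $f$ have degree at most $\ell$, mean zero and variance one. By (14) and Cauchy–Schwarz,
$$\mathbb E[f\mid\sigma=1]^2\le\rho^{-2}\sum_{0<|\alpha|\le\ell}w_\alpha^2(\log D)^{|B(\alpha)|}.$$
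Consider the terms with $|B(\alpha)|=r$. The points outside block 1 can be chosen in at most $(nM)^{r-1}$ ways. The sum of $(\iota-\rho)^2$ over the point in block 1 is at most one. Also $nM\rho^2\le n/M\le cD^{1-\theta}$. Since the rows of $Y$ are exchangeable,
$$\mathbb E[f\mid\sigma=1]^2\le\sum_{r\ge1}(\log D)^r(cD^{1-\theta})^{r-1}\sum_{\alpha_1,\dots,\alpha_r}\operatorname{cum}\big(h_{\alpha_1}(Y_1),\dots,h_{\alpha_r}(Y_r)\big)^2.\tag{15}$$
The inner sum is over nonzero multi-indices of total degree at most $\ell$.

#### 4.3.4 Summing the Cumulants

For a list $\mathcal S$ of entries of $Y$, let $\Delta(\mathcal S)$ be their joint cumulant minus its standard Gaussian value. The Hermite generating function is $\exp(\langle\Xi,Y\rangle-\|\Xi\|_F^2/2)$, and the logarithm of its expectation generates the numbers $\Delta$. So the mean of an unnormalized Hermite polynomial is $\sum_{\mathcal P}\prod_{\mathcal S\in\mathcal P}\Delta(\mathcal S)$, summed over partitions of its list of entries.

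Write $(\alpha_1,\dots,\alpha_r)$ as a list of $q\le\ell$ entries. Passing from means to the joint cumulant in (15) keeps exactly the partitions whose parts connect the $r$ rows. Normalizing the polynomials only decreases the result. There are at most $q^q$ partitions, so the squared cumulant is at most
$$q^q\sum_{\mathcal P\text{ connected}}\ \prod_{\mathcal S\in\mathcal P}\Delta(\mathcal S)^2.$$

Fix $r$, the partition and the row of each entry. There are at most $\ell^{3q}$ choices. The sum over the columns of the entries then factorizes over the parts.

The law of $Y$ is invariant under sign changes of rows and columns. So $\Delta(\mathcal S)=0$ unless each row and each column occurs in $\mathcal S$ an even number of times. A contributing part thus has even size $2k$, meets at most $k$ rows, and has at most $(2k)^kD^k$ choices of columns. Connectedness gives
$$r-1\le\sum_{\mathcal S\in\mathcal P}(|\mathcal S|/2-1).$$
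We may therefore account for the factor $D^{(1-\theta)(r-1)}$ in (15) by charging $D^{(1-\theta)(k-1)}$ to each part of size $2k$. By Lemma 7, such a part contributes at most $\ell^{Ck}$ times
$$\begin{aligned}D^{(1-\theta)(k-1)}\,D^k\,D^{-2k}&=D^{-1-\theta(k-1)}&&\text{if }k\le2m+1,\\D^{(1-\theta)(k-1)}\,D^k\,D^{2-2k}&=D^{1-\theta(k-1)}&&\text{if }k\ge2m+2.\end{aligned}$$
Both are at most $D^{-\theta'k}$, where $\theta'=((2m+1)\theta-1)/(2m+2)>0$. Hence (15) is at most
$$\sum_{2\le q\le\ell}(\ell\log D)^{Cq}D^{-\theta'q/2}.$$
For small $\eta$ and large $D$ this is at most $D^{-2\eta}$. ∎

### 4.4 Proof of Theorem 4

An invertible linear map of the data only rotates the $u_i$, so we may assume $\Sigma=I$. Constants $C$ depend only on $\epsilon$, and $C_0$ is chosen much larger. In particular $N_0\ge N/2$. Let $S_0=\sum x_jx_j^T$ and $v_j=x_j/\|x_j\|$, where $j$ ranges over the outliers. With probability $1-C/D$ the following hold.

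(i) Every outlier has $\|x_j\|^2\le2D$ and $\|P_{L^{*\perp}}x_j\|^2\ge\epsilon D/2$.

(ii) $\|S_0/N_0-I\|\le C\sqrt{D/N}\le1/2$.

(iii) $\sum_j(v_j^TFv_j-\operatorname{tr}F/D)^2\le C(1+N/D^2)\|F\|_F^2$ for all symmetric $F$.

The first two are standard Gaussian bounds. For (iii), let $\Theta_{ij}=(v_i^Tv_j)^2$. Bandeira et al. (2024, Lemma 2.1) prove that $\|\Theta-\mathbb E\Theta\|\le C(1/D+\sqrt{N_0}/D+N_0/D^2)$ with probability $1-O(1/N_0)$. The Gram matrix of the matrices $v_jv_j^T-I/D$ is $(1-1/D)I+\Theta-\mathbb E\Theta$, and (iii) follows.

As long as $T$ contains no outlier, every outlier has $x_j^TS^{-1}x_j\le x_j^TS_0^{-1}x_j\le8D/N$. So step 1 selects only inliers. Assume it ends without returning $L^*$, and put $B=N_0S^{-1}\preceq2I$.

Let $y=P_{L^{*\perp}}x_j$. Then $y^TSy=y^TS_0y$, so $x_j^TS^{-1}x_j\ge(y^Tx_j)^2/(y^TS_0y)$. By (i) and (ii), $v_j^TBv_j\ge\epsilon/6$.

Consider a round of step 3, with maximizer $E$. Let $V_1$ and $V_0$ be the sums of $(u_i^TEu_i)^2$ over the unselected inliers and outliers. We have
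$$B=I-H-B^{1/2}(S_0/N_0-I)B^{1/2},\qquad H=\sum\lambda_iu_iu_i^T\preceq I.$$
The sum is over the inliers that remained after step 1, and $0\le\lambda_i\le8D/N$.

At most $d$ of these inliers have been selected since then. Their part of $H$ has squared Frobenius norm at most its trace, which is at most $8dD/N$. Apply Cauchy–Schwarz to the other inliers, and use (ii) and $\operatorname{tr}E=0$. This gives
$$|\operatorname{tr}(EB)|\le\frac{CD}{\sqrt N}+\frac{8D}N\sqrt{N_1V_1}.$$
For $F=B^{1/2}EB^{1/2}$ we have $|u_j^TEu_j|\le(6/\epsilon)|v_j^TFv_j|$. So (iii) yields
$$V_0\le C(1+N/D^2)+C(N_1/N)V_1.$$

On the other hand, the normalization of $P_{L^*}-(d/D)I$ is a candidate for $E$. It gives every inlier the value $(1-d/D)/d\ge\epsilon/d$. Hence $V_0+V_1\ge\epsilon N_1/(2d)$. For large $C_0$, the hypotheses now imply $V_0/(V_0+V_1)\le\epsilon/2$.

The algorithm fails only if at least $D-d\ge\epsilon D$ of its at most $D$ draws are outliers. By Azuma's inequality this has probability at most $e^{-D/C}$. ∎

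## 5. Conclusion

Among random outliers, efficient recovery requires neither permeance nor an inlier fraction of order $d/D$. Below quadratic sample size it requires only order $d$ inliers. The constant is set by the number of spectral moments that the outliers leave visible.

Several questions remain. Our algorithms solve a sequence of tractable problems, so the literal question of Zhang and Lerman (2014), read as one about a single convex program with $N\to\infty$, is not settled here. The lower bound concerns low-degree polynomials, and a reduction from a standard hardness assumption would strengthen it. We have not treated the critical exponents $\theta=1/(2m-1)$, the sharp constant for unknown covariance, or noisy inliers. The last of these would need a quantitative form of linear independence.

## References

A. Abdesselam and V. Rivasseau. Trees, forests and jungles: a botanical garden for cluster expansions. In *Constructive Physics*, Springer, 1995.

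A. Bakshi and P. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. *SODA*, 2021.

A. S. Bandeira, A. Maillard, S. Mendelson, and E. Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181, 2024.

A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.

D. R. Brillinger. The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.*, 21, 1969.

D. Brydges and T. Kennedy. Mayer expansions and the Hamilton–Jacobi equation. *J. Stat. Phys.*, 48, 1987.

B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 264, 2006.

I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

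I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

W. Gautschi. *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press, 2004.

M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Trans. Inform. Theory*, 61, 2015.

H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

D. Jonsson. Some limit theorems for the eigenvalues of a sample covariance matrix. *J. Multivariate Anal.*, 12, 1982.

D. Kunisky, C. Moore, and A. S. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

G. Lerman, M. McCoy, J. A. Tropp, and T. Zhang. Robust computation of linear models by convex relaxation. *Found. Comput. Math.*, 15, 2015.

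G. Lerman and T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782, 2026.

S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.

T. Maunu, T. Zhang, and G. Lerman. A well-tempered landscape for non-convex robust subspace recovery. *JMLR*, 20, 2019.

M. Rahmani and G. Atia. Coherence pursuit: fast, simple, and robust principal component analysis. *IEEE Trans. Signal Process.*, 65, 2017.

T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 50, 2022.

J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 54, 1995.

Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.

M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 40, 2012.

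R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

T. Zhang. Robust subspace recovery by Tyler's M-estimator. *Inf. Inference*, 5, 2016.

T. Zhang and G. Lerman. A novel M-estimator for robust PCA. *JMLR*, 15, 2014.
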